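# Learning a High-dimensional Linear Structural Equation Model without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a high-dimensional linear structural equation model (SEM) weaken as the error tails grow heavier, and the usual identifiability conditions lose their meaning when variances are infinite. This paper shows that no moment is needed. To a linear SEM with independent errors we attach the precision matrix of the Gaussian SEM with the same edge weights and the same robust error scales. We prove that this matrix can be estimated entrywise at the rate $\sqrt{q\log(ep/q)/n}$, where $p$ is the number of nodes and $q$ is the maximum indegree. The errors may be any combination of Gaussian, discrete and arbitrarily heavy-tailed variables, and the graph need not be acyclic or identifiable. For acyclic graphs with fixed signal parameters, $O(q\log(ep/q))$ samples give exact recovery under one condition that covers equal error scales, backward stepwise selection and non-Gaussianity. Under forward stepwise selection and bounded marginal scales, $O(q^2+q\log p)$ samples give exact recovery in polynomial time. The main tool is a moment-free reciprocity inequality for two random variables that admit linear regressions with nearly independent residuals in both directions.

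**Keywords:** causal learning, Darmois–Skitovich theorem, heavy tails, linear structural equation model, precision matrix, structure learning

## 1. Introduction

A linear SEM writes each variable as a linear function of its parents plus an independent error. There are two standard ways to identify its graph from observational data. One compares error variances (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018; Chen et al., 2019; Park, 2020). The other assumes non-Gaussian errors (Shimizu et al., 2006).

In high dimensions, the guarantees for both approaches depend on tails. Let $d$ be the maximum degree of the moralized graph. Park et al. (2021) recover the graph from order $d^2\log p$ samples for sub-Gaussian errors, but from order $d^2p^{2/m}$ samples for errors with $4m$ moments. The non-Gaussian method of Zhao et al. (2022) also pays a power of $p$ under moment bounds. Robust covariance estimators (Avella-Medina et al., 2018) help as long as a covariance exists. For Cauchy errors, however, these methods have no covariance, conditional variance or precision matrix to estimate.

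This paper shows that a sample size logarithmic in $p$ requires no tail condition. It has three main results.

1. Once standard deviations are replaced by a robust scale, a linear SEM has a precision matrix that is determined by its distribution. This matrix is estimable at the parametric rate (Theorem 9).
2. One algorithm recovers the graph from $O(q\log(ep/q))$ samples, whether it is identified by scales, by non-Gaussianity, or by different principles at different nodes (Theorem 10).
3. Under a forward selection condition and bounded marginal scales, the graph is recoverable in time polynomial in $n$ and $p$ (Theorem 11). The forward condition holds for identically distributed errors with any atomless law.

None of these results uses moments, densities, symmetric errors, faithfulness, incoherence or a condition number bound.

The difficulty is uniformity. Near the Gaussian law, non-Gaussianity carries almost no information about directions. Yet a law arbitrarily close to the Gaussian in total variation can have infinite variance. Theorem 8 gives one identity that remains stable for both Gaussian and non-Gaussian laws, with an error linear in the departure from independence.

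Section 2 introduces the model and reviews earlier methods. Section 3 gives the algorithms, followed by their guarantees, their cost and comparisons with other work. Section 4 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G$ be a directed graph on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(j)$ and child sets $\mathrm{Ch}(j)$. Each node has at most $q$ parents, where $1\le q\le p$. A set $A$ is *ancestral* if it contains the parents of all its members. A *sink* of $A$ is a member with no child in $A$. A *source outside* $A$ is a node $j\notin A$ with $\mathrm{Pa}(j)\subset A$.

A vector is $k$-sparse if it has at most $k$ nonzero entries, and $e_j$ is the $j$-th unit vector. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Finally,
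$$\chi(u)=\max\{-2,\min(u,2)\},\qquad h(U)=\mathbb E\big(1-e^{-U^2}\big).$$

### 2.2 Linear Structural Equation Models

We observe $n$ independent copies of a vector satisfying
$$X=BX+\epsilon. \tag{1}$$
Here $B=(\beta_{jk})$ has zero diagonal, $\beta_{jk}\ne0$ exactly when $k\to j$, and $I-B$ is invertible. The errors $\epsilon_1,\dots,\epsilon_p$ are independent.

Fix a level $\alpha\in(0,1/10]$, and define $c_\alpha>0$ by $(1+4c_\alpha^2)^{-1/2}=1-\alpha$. A star denotes an independent copy.

**Definition 1 (Scale)** *The scale $\sigma(U)$ of a random variable $U$ is the number $s>0$ with $h(c_\alpha(U-U^*)/s)=\alpha$.*

This is an M-scale of pairwise differences. It exists and is unique whenever $\Pr(U\ne U^*)>\alpha$, and so for every atomless law. For a Gaussian variable it equals the standard deviation. Put $\sigma_j=\sigma(\epsilon_j)$ and
$$L=\mathrm{diag}(\sigma_1^{-1},\dots,\sigma_p^{-1})(I-B),\qquad \Theta=L^\top L. \tag{2}$$
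Thus $\Theta$ is the precision matrix of the Gaussian SEM with the same weights and scales. Its off-diagonal support lies in the moralized graph.

We work with the symmetrized variables
$$Y=c_\alpha(X-X^*),\qquad \xi=(I-B)Y,\qquad Z=LY.$$
Every linear image of $Y$ has a nonnegative characteristic function and is therefore symmetric. The coordinates $Z_j=\xi_j/\sigma_j$ are independent, and $h(Z_j)=\alpha$.

Following Anderson et al. (2015), we measure non-Gaussianity after Gaussian damping. For symmetric $U$, let $\mathbb E_t$ denote expectation under its law reweighted by $e^{-tU^2}$, and set
$$\gamma(U)=\sup_{0<t\le1}t^2\left|\mathbb E_tU^4-3(\mathbb E_tU^2)^2\right|.$$
The function $(\mathbb Ee^{-tU^2})^{-2}$ has second derivative $-2(\mathbb Ee^{-tU^2})^{-2}\{\mathbb E_tU^4-3(\mathbb E_tU^2)^2\}$. It is affine exactly when $U$ is Gaussian, by uniqueness of Laplace transforms. By Cramér's decomposition theorem, $\gamma(Z_j)>0$ for every non-Gaussian $\epsilon_j$.

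### 2.3 Identifiability and Existing Algorithms

Park et al. (2021, Lemma 1) collect three sufficient conditions: equal error variances, forward stepwise selection and backward stepwise selection. Forward methods repeatedly add the node of smallest conditional variance. Backward methods, including theirs, repeatedly remove the node of largest residual variance.

Substituting a robust scale into the backward method does not work. Let $X_1=\epsilon_1$ and $X_2=X_1/2+\epsilon_2$, with Cauchy errors of scales $1.1$ and $1$. The Gaussian model with these scales satisfies the backward condition, because $\Theta_{11}>\Theta_{22}$. But scales of independent Cauchy variables add, so for every $w$,
$$\sigma(X_1-wX_2)=1.1\,|1-w/2|+|w|\ \ge\ 1.1\ >\ \sigma(\epsilon_2).$$
The substituted method therefore removes node 1, which is not a sink.

Non-Gaussian methods instead test residuals for independence (Shimizu et al., 2011; Zhao et al., 2022) or use higher moments (Wang and Drton, 2020). Hoyer et al. (2008) describe what is identifiable when only some errors are Gaussian. We compare scales, but only among residuals that pass an independence test.

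## 3. Algorithms

Let $N=\lfloor n/4\rfloor$. From disjoint pairs of observations, form independent copies $Y^{(i)},\bar Y^{(i)}$ of $Y$ for $i\le N$.

Let $\mathcal Q$ consist of the planar sets $\{Q_1>0,\dots,Q_4>0\}$, where the $Q_i$ are polynomials of degree at most two. This family is invariant under invertible linear maps. Define
$$\mathrm{dep}(U,W)=\sup_{H\in\mathcal Q}\left|P_{(U,W)}(H)-(P_U\otimes P_W)(H)\right|.$$
The sample versions of $h(u^\top Y)$ and $\mathrm{dep}(u^\top Y,v^\top Y)$ are
$$\widehat h(u)=\frac1N\sum_i\Big(1-e^{-(u^\top Y^{(i)})^2}\Big),$$
$$\widehat{\mathrm{dep}}(u,v)=\sup_{H\in\mathcal Q}\Big|\frac1N\sum_i\Big\{1_H(u^\top Y^{(i)},v^\top Y^{(i)})-1_H(u^\top Y^{(i)},v^\top\bar Y^{(i)})\Big\}\Big|.$$
For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, use the tolerance
$$\eta=C_0\sqrt{\frac{q\log(ep/q)+\log(1/\delta)}{n}}. \tag{3}$$

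**Definition 2 (Admissible Pair)** *A pair of vectors $(u,a)$ is admissible if $u$ is $(q+1)$-sparse, $u^\top a=1$, $|\widehat h(u)-\alpha|\le\eta$, and $\widehat{\mathrm{dep}}(u,v)\le\eta$ for every $(2q+2)$-sparse $v$ with $v^\top a=0$.*

Here $u^\top Y$ is a proposed standardized error, and $a$ is its proposed effect on the variables. The proposed error must look independent of every sparse linear form that it does not affect.

**Precision matrix.** Call an invertible matrix *feasible* if, for each $l$, its $l$-th row and the $l$-th column of its inverse form an admissible pair. Choose a feasible $\widehat L$ for which $\|\widehat L\|_1$ is within a factor two of the infimum, and put
$$\widehat\Theta=\widehat L^\top\widehat L. \tag{4}$$
The use of $\ell_1$-minimization over a confidence set follows CLIME (Cai et al., 2011).

**Backward search.** The error of a sink affects only that sink, so here $a$ can be taken proportional to a unit vector. Let $b$ be a lower bound on the absolute edge weights.

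> **Algorithm 1: Backward Learning without Moments**
>
> Set $A=V$. While $A\neq\emptyset$, use only the variables in $A$ and do the following.
>
> 1. For each $j\in A$, seek $u$ with $u_j>0$ such that $(u,e_j/u_j)$ is admissible. If one exists, keep any such $u$ and put $s_j=1/u_j$.
> 2. Among the nodes with a solution, select $j$ with the largest $s_j$.
> 3. Using its vector $u$, output $\widehat{\mathrm{Pa}}(j)=\{k\ne j:|u_k/u_j|>b/2\}$. Remove $j$ from $A$.

**Forward search.** The second algorithm avoids subset search. It estimates the total effects $\Gamma=(I-B)^{-1}$ one at a time and converts them to direct effects, as Shin et al. (2026) do for Gaussian errors. It uses bounds $\Lambda\ge\|I-B\|_1$ and $M\ge\max_j\sigma(X_j)$.

It also needs a regression of node $j$ on a set $P$ of at most $q$ nodes. Put
$$x_i=Y_P^{(i)}/M,\quad y_i=Y_j^{(i)}/M,\quad \mu=1/(q\Lambda^2),\quad D=q+\log(p/\delta),\quad \lambda=c_1/D,$$
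where $c_1$ is a small absolute constant. Start from weights $w_i=1$, and write $J=\mu I+\sum_iw_i^2x_ix_i^\top$. While some leverage $w_i^2x_i^\top J^{-1}x_i$ exceeds $\lambda$, halve that weight and update $J$. Then return
$$\arg\min_\theta\ \sum_iw_i\,\ell(y_i-x_i^\top\theta)+\frac\mu2\|\theta\|_2^2, \tag{5}$$
where $\ell$ is the Huber loss with derivative $\chi$. The reweighting is a version of the leverage reduction of Cohen et al. (2015).

> **Algorithm 2: Polynomial-time Forward Learning without Moments**
>
> Set $A=\emptyset$. While $A\ne V$, perform Steps 1–3 for every $j\notin A$, and then Step 4.
>
> 1. For each $k\in A$, let $\widehat\Gamma_{jk}$ minimize $\widehat h(\{e_j-t(e_k-\widehat\beta_k)\}/M)$ over $|t|\le M$, up to an error $\eta$ in value.
> 2. Put $P_j=\{k\in A:|\widehat\Gamma_{jk}-\sum_{l\in A}\widehat\Gamma_{jl}\widehat\beta_{lk}|>b/2\}$. Skip $j$ if $|P_j|>q$.
> 3. Fit $\widehat\beta_j$ on $P_j$ by (5), with zeros elsewhere. Let $s_j$ be the least $s\in\eta\mathbb Z\cap[1,2M]$ with $\widehat h((e_j-\widehat\beta_j)/s)\le\alpha$, or $\infty$ if there is none.
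> 4. Add to $A$ the node $j$ with the smallest $s_j$. Store $\widehat\beta_j$ and output $\widehat{\mathrm{Pa}}(j)=P_j$.

### 3.1 Theoretical Guarantees

#### 3.1.1 Assumptions

**Assumption 3 (Scale Regularity)** *The error scales exist, and there is $\kappa>0$ with $h(\sqrt2Z_j)\ge\alpha+\kappa$ for all $j$.*

Since $h(\sqrt2Z_j)-\alpha=\mathbb E\{e^{-Z_j^2}(1-e^{-Z_j^2})\}$, every law that has a scale satisfies this for some $\kappa\in(0,\alpha]$. The constant measures how much mass a law has near its own scale. It imposes no rate of tail decay.

**Assumption 4 (Signal Bounds)** *The graph is acyclic. Every edge has $|\beta_{jk}|\ge b$, where $0<b\le1$. Moreover, $\|I-B\|_1\le\Lambda$ and $1\le\sigma_j\le R$.*

The lower bound on $\sigma_j$ fixes the unit of measurement. For ancestral $A$, the vector $X_A$ again follows model (1). Write $L^A$ and $\Theta^A$ for its matrices (2), so that
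$$\Theta^A_{jj}=\sigma_j^{-2}+\sum_{k\in\mathrm{Ch}(j)\cap A}\beta_{kj}^2\sigma_k^{-2}.$$

**Assumption 5 (Backward Selection or Non-Gaussianity)** *There are $\Delta,\gamma_0\in(0,1]$ such that, for every ancestral $A$ and every non-sink $j\in A$, at least one of the following holds.*

*(a) Some sink $i$ of $A$ satisfies $\sigma_i^2\Theta^A_{jj}\ge1+\Delta$.*

*(b) Some $k\in\{j\}\cup(\mathrm{Ch}(j)\cap A)$ satisfies $\gamma(Z_k)\ge\gamma_0$.*

For Gaussian errors, (a) is the backward condition in ratio form. Park et al. (2021) impose it along one ordering, which their proof takes to be unique. If one of the two alternatives is never needed, its constant may be set to one.

For $j\notin A$, put $\xi_{j|A}=\sum_{k\notin A}\Gamma_{jk}\xi_k$.

**Assumption 6 (Forward Selection)** *There is $\Delta\in(0,1]$ such that, for every ancestral $A$ and every non-source $j\notin A$, some source $i$ outside $A$ satisfies $h(\xi_{j|A}/\sigma_i)\ge\alpha+\Delta$.*

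This says, with a margin, that the conditional law of $X_j$ given $X_A$ has a larger scale than that of $X_i$.

**Proposition 7** *(a) Suppose that Assumption 4 holds and that $\sigma_k\le\sigma_j$ whenever $k\to j$. Then Assumption 5 holds with $\Delta=b^2$ and $\gamma_0=1$, and Assumption 6 holds with $\Delta=c\alpha b^2$.*

*(b) Suppose that the errors have kurtosis at most $K$, and that Assumption 5(a) holds with standard deviations in place of scales and with margin $2\Delta$. Take $\alpha=\Delta/(16K)$. Then Assumption 3 holds with $\kappa=\alpha/2$, and Assumption 5(a) holds with margin $\Delta$.*

#### 3.1.2 Main Results

For two variables of equal variance, the regression slopes in the two directions are equal. The next theorem is a stable, moment-free form of this fact.

**Theorem 8 (Reciprocity Inequality)** *Let $(Z,Z')$ be a pair of real random variables with a nonnegative joint characteristic function. Let $x,y\in\mathbb R$ and $0<\eta\le c\alpha\kappa$. Suppose that*

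- *$Z'-xZ$ is independent of $Z$, $h(Z)=\alpha$, and $h(\sqrt2Z)\ge\alpha+\kappa$;*
- *$\mathrm{dep}(Z',Z-yZ')\le\eta$ and $|h(Z')-\alpha|\le\eta$.*

*Then*
$$|x-y|\le\frac{C\eta}{\alpha\kappa}.$$
*If also $1/2\le x/y\le2$ and $xy<1$, then $\gamma(Z)\sqrt{xy(1-xy)}\le C\eta$.*

Under exact independence and equal scales, the Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953) leaves three possibilities. The pair is independent, proportional or jointly Gaussian, and $x=y$ in each case. Theorem 8 is uniform across these cases and the transitions between them. Its linear dependence on $\eta$ gives the parametric rate below.

**Theorem 9 (Precision Matrix)** *Consider model (1), with cycles allowed, under Assumption 3 alone. If the tolerance (3) satisfies $\eta\le c\alpha\kappa$, then with probability at least $1-\delta$,*
$$\|\widehat\Theta-\Theta\|_{\max}\le\frac{C\|L\|_1^2}{\alpha\kappa}\sqrt{\frac{q\log(ep/q)+\log(1/\delta)}{n}}.$$

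Any Gaussian procedure that needs only an entrywise accurate precision matrix can therefore be applied to $\widehat\Theta$.

**Theorem 10 (Graph Recovery)** *Under Assumptions 3, 4 and 5, Algorithm 1 returns $G$ with probability at least $1-\delta$ if*
$$n\ge CR^2\left\{\frac{\Lambda^2}{\alpha^2\kappa^2\min(\Delta,b)^2}+\frac1{b^2\gamma_0^2}\right\}\left(q\log\frac{ep}q+\log\frac1\delta\right).$$

**Theorem 11 (Polynomial Time)** *Suppose that Assumptions 3, 4 and 6 hold, and that $\sigma(X_j)\le M$ for all $j$. Put $\zeta_0=\min\{\alpha^2b^4\Lambda^{-4}M^{-6},\ \kappa^2\Delta^2M^{-2}\}$. If*
$$n\ge C\zeta_0^{-2}\,q\,\{q+\log(p/\delta)\},$$
*then Algorithm 2 returns $G$ with probability at least $1-2\delta$. Its number of real operations, counting evaluations of the exponential, is bounded by a fixed polynomial in $n$, $p$ and $\log(2+\max_i\|Y^{(i)}\|_\infty)$.*

The constants $\kappa$ and $\gamma(Z_j)$ do not change when an error is shifted or rescaled. Theorem 10 and Proposition 7 thus give the following.

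**Corollary 12** *Take $\alpha=1/10$, and suppose that Assumption 4 holds.*

- *If all errors have the same atomless law $F$, then $C_F\Lambda^2b^{-4}\{q\log(ep/q)+\log(1/\delta)\}$ samples suffice for Algorithm 1.*
- *If each error is an affine image of a law in a finite set $\mathcal F$ of atomless non-Gaussian laws, then $C_{\mathcal F}R^2\Lambda^2b^{-2}\{q\log(ep/q)+\log(1/\delta)\}$ samples suffice.*

The proofs of Theorems 9 and 10 use the data only through the uniform accuracy of bounded averages. If an adversary replaces a fraction $\varepsilon$ of the observations, those averages move by at most $C\varepsilon$. Both proofs then apply with tolerance $\eta+C\varepsilon$, provided that it meets the same smallness requirements.

### 3.2 Computational Complexity

Algorithm 2 solves $O(p^2)$ distinct line searches and $O(p^2)$ convex quadratic programs of the form (5). Appendix D shows that each line search has polynomial cost, although its objective is not convex.

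In Algorithm 1, the independence test depends only on the direction of $u$. A direction has an admissible length exactly when the proportion of nonzero residuals exceeds $\alpha-\eta$. For each support, these requirements form a semialgebraic formula in $O(q)$ variables. For fixed $q$, quantifier elimination (Renegar, 1992) handles it in polynomially many operations, and the length of $u$ then solves a monotone equation in one unknown. As in best subset methods, the exponent grows with $q$. We make no efficiency claim for the estimator (4).

### 3.3 Comparisons to Other Works

The table lists sufficient sample sizes, with signal and regularity parameters held fixed.

| Work | Errors | Identification | Sample size |
|---|---|---|---|
| Ghoshal and Honorio (2018) | $4m$ moments | backward | $d^4p^{2/m}$ |
| Park et al. (2021) | $4m$ moments | backward | $d^2p^{2/m}$ |
| Zhao et al. (2022) | $4m$ moments | non-Gaussian | at least $d^6p^{4/m}$ |
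| Gao et al. (2022); Daskalakis et al. (2025) | (sub-)Gaussian | equal variances | $q\log(p/q)$ |
| Shin et al. (2026) | Gaussian | forward | $q\log p$ |
| Theorem 10 | no moments | backward or non-Gaussian | $q\log(ep/q)$ |
| Theorem 11 | no moments | forward | $q^2+q\log p$ |

By Proposition 7(b), Theorem 10 covers bounded-moment models under the variance-based backward condition. It replaces $p^{2/m}$ by a logarithm and drops incoherence, at a higher computational cost. Daskalakis et al. (2025) show that order $b^{-4}\log p$ samples are necessary for Gaussian errors of equal variance. For fixed $q$ and $\Lambda$, the first part of Corollary 12 attains that order for every atomless error law.

Infinite variances have been treated in other ways. Gnecco et al. (2021) estimate causal orders from extremes, assuming regularly varying errors with comparable tails. Anderson et al. (2015) solve independent component analysis for non-Gaussian sources with a moment of order above one, or with no moments when the mixing matrix is orthogonal. Their sample size is polynomial in the dimension. We use their symmetrization and Gaussian damping in the proof of Theorem 8. In fixed dimension, symmetrized scatter matrices (Sirkiä et al., 2007) also provide a robust substitute for the covariance of independent components.

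## 4. Discussion and Future Works

For linear SEMs with independent errors, heavy tails do not change the logarithmic dependence of the sample size on dimension. Variance-based identifiability extends to errors without variances, and it combines with non-Gaussian identifiability in one procedure.

The results are theoretical, and the absolute constants in the proofs are very large. We have not obtained a running time polynomial in $q$ under Assumption 5. We also do not know whether the factor $\sqrt q$ in Theorem 9 is necessary. The powers of the signal parameters in Theorem 11 have not been optimized.

## Appendix A. Proof for Theorem 8

We use the elementary properties of $h$ in Lemma 13. Regard $Z,Z'$ as coordinates on the plane, with law $P$, and put
$$W=Z'-xZ,\qquad W'=Z-yZ'.$$
Let $\widetilde P$ be the law under which $Z'$ and $W'$ are independent with their original marginals. A tilde marks quantities computed under $\widetilde P$. The two laws differ by at most $\eta$ on every set in $\mathcal Q$.

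Say that $f:\mathbb R^2\to[-1,1]$ has *cost* $k$ if, for every $s>0$, each of $\{f>s\}$ and $\{f<-s\}$ is an intersection of at most $k$ sets $\{Q>0\}$ with $\deg Q\le2$. Writing each factor as $\int_0^1(1\{f>s\}-1\{f<-s\})\,ds$ gives
$$|\mathbb EF-\widetilde{\mathbb E}F|\le16\eta \tag{6}$$
for every product $F$ of at most four factors with total cost at most four. In the same way, $|h(U)-\widetilde h(U)|\le\eta$ for every linear form $U$.

Lemma 13(c) gives $h(W)\le h(Z')\le2\alpha$ and $h(W')\le\widetilde h(Z)\le2\alpha$. Hence each of $W,W'$ lies in $[-1,1]$ with probability at least $0.68$.

**Step 1: Slopes of opposite signs.** Replacing $Z'$ by $-Z'$ changes the signs of both slopes. So if $xy\le0$, we may assume $x\ge0\ge y$. The function $u\mapsto\mathbb E\chi(u+W)$ is odd, and it is at least $\min(1,u)/2$ for $u\ge0$. The same is true with $W'$. Therefore
$$\mathbb E\chi(Z)\chi(Z')\ge\frac\alpha2\min(1,x),\qquad \widetilde{\mathbb E}\chi(Z)\chi(Z')\le-\frac\alpha4\min(1,|y|).$$
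By (6) and the smallness of $\eta$, we get $x+|y|\le C\eta/\alpha$. This settles the case $xy\le0$. From now on, assume $x,y>0$.

**Step 2: A common Euclidean structure.** Define positive numbers $\rho,\theta,\theta'$ and variables $S,S'$ by
$$\rho^2=xy,\qquad \theta^2=\min(x/y,2),\qquad \theta'^2=\theta^2y/x\le1,\qquad S=\theta Z,\qquad S'=\theta'Z'.$$
Then $S'=\rho S+\theta'W$ and $S=\rho S'+\theta W'$. Steps 2–4 prove
$$\min(1,\rho)\,|h(S)-h(S')|\le C\eta. \tag{7}$$
Lemma 13 gives $h(S')\ge\min(1,\rho^2)h(S)$ and $\widetilde h(S)\ge\min(1,\rho^2)h(S')$. So $|h(S)-h(S')|\le(1-\rho^2)_++\eta$, which proves (7) when $1-\rho^2\le\eta^2$.

Whenever $\rho<1$, put $\nu=\sqrt{1-\rho^2}$, $T=\theta'W/\nu$ and $T'=\theta W'/\nu$. Then
$$S'=\rho S+\nu T,\qquad T'=\nu S-\rho T,\qquad r^2:=S^2+T^2=S'^2+T'^2,$$
and the same relations hold with primed and unprimed letters exchanged. The pair $(S,T)$ has independent symmetric coordinates under $P$. So does $(S',T')$ under $\widetilde P$.

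Ratios with denominator $r$ or $r^2$ are set to zero at the origin. The function $T'/r$ has cost two. By symmetry, $\widetilde{\mathbb E}\{\chi(tS')T'/r\}=0$ for every $t>0$. Hence (6) gives
$$\left|\nu\,\mathbb E\frac{\chi(tS')S}{r}-\rho\,\mathbb E\frac{\chi(tS')T}{r}\right|\le C\eta. \tag{8}$$

**Step 3: If $\nu>\eta$, then $\mathbb Ee^{-2r^2}\ge c$.** Let $\Omega=\{|S|\le1,\ |\nu T|\le1\}$. Both $h(S)$ and $h(\nu T)$ are at most $2\alpha$, so $P(\Omega)\ge1/3$. If $\rho\le1/2$, then $r\le2$ on $\Omega$, and the claim follows.

If $\rho>1/2$, then (8) with $t=1$ gives $\mathbb E\{\chi(S')T/r\}\le C\nu$. Averaging over the sign of $T$ shows that this expectation equals
$$\mathbb E\left[\frac{|T|}{2r}\big\{\chi(\rho S+\nu|T|)-\chi(\rho S-\nu|T|)\big\}\right]\ \ge\ \nu\,\mathbb E\left[1_\Omega\frac{T^2}r\right].$$
On $\Omega$ we have $T^2/r\ge r-1$. Thus $\mathbb E(1_\Omega r)\le C$. Markov's inequality gives $P(r\le6C)\ge1/6$, and the claim follows.

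**Step 4: Gaussian damping.** Assume $\nu>\eta$, and put $m(t)=\mathbb Ee^{-tr^2}$. We have $|m-\widetilde m|\le\eta$. By Step 3, both functions are at least $c$ on $[0,2]$.

For $t>0$, symmetry and independence give
$$\frac{\mathbb E(SS'e^{-tr^2})}{m(t)}=\rho\,\frac{\mathbb E(S^2e^{-tS^2})}{\mathbb Ee^{-tS^2}}=-\rho\,\frac d{dt}\log\mathbb Ee^{-tS^2}.$$
Integrating this identity and its counterpart under $\widetilde P$ yields
$$-\rho\log\{1-h(S)\}=\int_0^1\frac{\mathbb E(SS'e^{-tr^2})}{m(t)}\,dt,\qquad -\rho\log\{1-h(S')\}=\int_0^1\frac{\widetilde{\mathbb E}(SS'e^{-tr^2})}{\widetilde m(t)}\,dt.$$
The second integrand is nonnegative, and its integral is at most one. Replacing $\widetilde m$ by $m$ therefore changes that integral by at most $C\eta$.

Put $w=1/m$. After the replacement, the two integrals are $\mathbb EF$ and $\widetilde{\mathbb E}F$, where integration by parts gives
$$F=SS'\int_0^1e^{-tr^2}w(t)\,dt=\frac{SS'}{r^2}\left\{1-w(1)e^{-r^2}+\int_0^1e^{-tr^2}\,dw(t)\right\}.$$
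The function $w$ increases from $1$ to $w(1)\le C$. Hence $F$ is a signed mixture, of total mass $2w(1)$, of the functions $(SS'/r^2)e^{-tr^2}$. Each is a product of two factors of cost one. By (6), $|\mathbb EF-\widetilde{\mathbb E}F|\le C\eta$. Since $-\log(1-u)$ has derivative at least one, (7) follows.

**Step 5: Comparing the slopes.** If $x/y\le2$, then $S'=Z'$. Otherwise $\theta^2=2$ and $h(S')\le\alpha+\eta$. In both cases, (7) and Lemma 13(b) give
$$\min(1,\rho)\,|\theta^2-1|\le C\eta/\kappa. \tag{9}$$
Also $h(xZ)\le h(Z')<\alpha+\kappa$, so $x<\sqrt2$.

If $1/2\le x/y\le2$, then $y\le3\min(1,\rho)$. Thus $|x-y|=y|\theta^2-1|\le C\eta/\kappa$.

Otherwise $|\theta^2-1|\ge1/2$. Then (9) gives $\rho\le C\eta/\kappa\le1/2$, and so $\nu\ge1/2$. Suppose first that $x>2y$. Taking $t=1/\theta'$ in (8) gives $\mathbb E\{\chi(Z')S/r\}\le C\eta/\kappa$. Averaging over the sign of $Z$ rewrites this expectation as
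$$\mathbb E\left[\frac{|S|}{2r}\big\{\chi(W+x|Z|)-\chi(W-x|Z|)\big\}\right].$$
The integrand is nonnegative, and $|S|\ge|Z|$. On $\{|W|\le1\}$ we have $|T|\le2$, so the integrand is at least $\frac13\min(1,|Z|)\min(1,x|Z|)$. The expectation is therefore at least $\alpha\min(1,x)/6$. Hence $0<y<x\le C\eta/(\alpha\kappa)$.

If $y>2x$, exchange the two laws and the primed and unprimed variables. Now $S'=Z'$, and $|T'|\le2$ on $\{|W'|\le1\}$. The same argument, with $h(Z')\ge\alpha/2$, gives $0<x<y\le C\eta/(\alpha\kappa)$. This proves the first assertion.

**Step 6: Non-Gaussianity.** Assume $1/2\le x/y\le2$ and $\rho<1$. We have $\gamma(Z)\le C$, because $\mathbb Ee^{-tZ^2}\ge1-\alpha$ for $t\le1$. The second assertion is thus immediate if $\nu\le\eta$.

Otherwise, fix $0<t\le2$ and reweight both laws by $e^{-tr^2}$. This preserves their respective independence and symmetry properties. Consider the joint cumulant of $(S,S,S',T')$. Under the reweighted $\widetilde P$, it is zero. Under the reweighted $P$, it is $\rho\nu$ times the fourth cumulant of $S$.

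After multiplication by $t^2$, this cumulant is a fixed polynomial in $1/m(t)$ and the expectations of functions
$$\frac{Q_1}{r^2}\,(tr^2)e^{-tr^2}\qquad\text{and}\qquad\frac{Q_1}{r^2}\,\frac{Q_2}{r^2}\,(tr^2)^2e^{-tr^2},$$
where the $Q_i$ are quadratic forms with $|Q_i|\le r^2$. Each ratio has cost one. Each radial factor has cost two, since its superlevel sets are annuli. By (6) and Step 3, the two scaled cumulants differ by at most $C\eta$. Taking $t=s/\theta^2$ for $0<s\le1$ gives $\rho\nu\,\gamma(Z)\le C\eta$. ∎

## Appendix B. Proof for Theorem 9

Work on the event $\mathcal E$ of Lemma 14.

Let $a$ be the $k$-th column of $L^{-1}$. If $v^\top a=0$, then $v^\top Y=v^\top L^{-1}Z$ does not involve $Z_k$, so it is independent of $Z_k$. Thus the $k$-th row of $L$ and the vector $a$ form an admissible pair. Hence $L$ is feasible, and $\|\widehat L\|_1\le2\|L\|_1$.

Now let $(u,a)$ be any admissible pair. Put
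$$x=L^{-\top}u,\qquad y=La,\qquad Z'=u^\top Y=x^\top Z.$$
For each $k$, the variable $Z'-x_kZ_k$ is independent of $Z_k$. Also $Z_k-y_kZ'=v^\top Y$, where $v=L^\top e_k-y_ku$ is $(2q+2)$-sparse and $v^\top a=0$. Theorem 8 therefore applies to $(Z_k,Z')$ with tolerance $2\eta$. We obtain
$$x^\top y=1,\qquad \|x-y\|_\infty\le\bar\eta:=\frac{C\eta}{\alpha\kappa}. \tag{10}$$
Finally,
$$\widehat\Theta-\Theta=L^\top\big(L^{-\top}\widehat L^\top-L\widehat L^{-1}\big)\widehat L.$$
Each column of the middle matrix equals $x-y$ for an admissible pair. Hence $\|\widehat\Theta-\Theta\|_{\max}\le\|L\|_1\,\bar\eta\,\|\widehat L\|_1\le2\bar\eta\|L\|_1^2$. ∎

## Appendix C. Proof for Theorem 10

Work on $\mathcal E$, and put $\omega=\Lambda R\bar\eta$. The sample size ensures that (10) applies, that $\omega\le\min(\Delta,b)/10$, and that $\eta\le cb\gamma_0/R$ for a sufficiently small $c$.

Suppose inductively that $A$ is ancestral. The event $\mathcal E$ covers all sparse vectors supported in $A$, so Appendix B applies to $X_A$.

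**Residual scales.** Suppose that node $j$ has a solution in Step 1. In (10) we then have $y=s_jL^Ae_j$. Put $z=\|y\|_2=s_j(\Theta^A_{jj})^{1/2}$. Since $\|y\|_1\le s_j\Lambda$ and $z\ge s_j/R$,
$$|1-z^2|=|(x-y)^\top y|\le\omega z.$$
Dividing by $1+z$ gives
$$\big|s_j(\Theta^A_{jj})^{1/2}-1\big|\le\omega. \tag{11}$$
Every sink $i$ has a solution, because the $i$-th column of $(L^A)^{-1}$ is $\sigma_ie_i$. By (11), $s_i\ge(1-\omega)\sigma_i$.

**The selected node is a sink.** Suppose that the selected node $j$ is not a sink. If Assumption 5(a) holds for $j$ with sink $i$, then
$$s_j\le\frac{(1+\omega)\sigma_i}{\sqrt{1+\Delta}}<(1-\omega)\sigma_i\le s_i,$$
contrary to the choice of $j$.

So Assumption 5(b) holds. By the choice of $j$, we have $s_j\ge1/2$. The support of $y$ is $\{j\}\cup(\mathrm{Ch}(j)\cap A)$, which has at least two elements. On this support, $|y_k|\ge b/(2R)\ge2\bar\eta$. Hence $x_k/y_k\in[1/2,3/2]$ and $x_ky_k\ge b^2/(8R^2)$. These products sum to one, so
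$$x_ky_k(1-x_ky_k)\ge\frac{b^2}{16R^2}.$$
The second part of Theorem 8 gives $\gamma(Z_k)\le CR\eta/b<\gamma_0$ for every $k$ in the support. This contradicts (b).

**Its parents are correct.** Since $j$ is a sink, $\Theta^A_{kj}=-\beta_{jk}/\sigma_j^2$ for $k\ne j$. Multiplying $x-y$ by $(L^A)^\top$ in (10) gives $\|u-s_j\Theta^Ae_j\|_\infty\le\Lambda\bar\eta$. Therefore
$$\left|\frac{u_k}{u_j}+\frac{s_j^2}{\sigma_j^2}\beta_{jk}\right|\le s_j\Lambda\bar\eta\le2\omega\le\frac b5.$$
As $s_j^2/\sigma_j^2\ge0.81$, thresholding at $b/2$ returns exactly $\mathrm{Pa}(j)$. Removing a sink leaves an ancestral set, which completes the induction. ∎

## Appendix D. Proof for Theorem 11

Lemma 13(c) gives $h(\Gamma_{jk}\xi_k/M)\le h(Y_j/M)\le\alpha$. Hence $|\Gamma_{jk}|\sigma_k\le M$ for all $j,k$. In particular, $|\Gamma_{jk}|\le M$ and $\sigma_j\le M$.

**Fits on the true parents.** Let $v_j$ be the coefficient error of (5) when $P=\mathrm{Pa}(j)$. The noise $\xi_j/M$ is symmetric and independent of $Y_{\mathrm{Pa}(j)}$. It lies in $[-1,1]$ with probability at least $1/2$. Apply Lemma 15 conditionally on the regressors, take a union bound over $j$, and intersect with $\mathcal E$. With probability at least $1-2\delta$, for all $j$,
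$$h(v_j^\top Y/M)\le\zeta:=CqD/n+\eta.$$
The sample size makes $\zeta\le c\zeta_0$ for a sufficiently small $c$. We claim that
$$\mathbb E\min(1,|v_j^\top Y|)\le2M\sqrt\zeta,\qquad \|v_j\|_\infty\le\Lambda M\sqrt{\zeta/\alpha}. \tag{12}$$
The first bound follows from the Cauchy–Schwarz inequality and Lemma 13(a). For the second, write $v_j^\top Y=\sum_kg_k\xi_k$ with $g=\Gamma^\top v_j$. Lemma 13 gives $\alpha\min(1,g_k^2/M^2)\le\zeta<\alpha$ for each $k$. Now use $v_j=(I-B)^\top g$.

Suppose inductively that $A$ is ancestral and that all stored parent sets are correct.

**Total effects.** For $k\in A$, we have $(e_k-\widehat\beta_k)^\top Y=\xi_k-v_k^\top Y$. Put $U=(Y_j-\Gamma_{jk}\xi_k)/M$. This variable is independent of $\xi_k$, and $h(U)\le\alpha$. By (12) and $\mathcal E$, the objective in Step 1 is uniformly within $3M\sqrt\zeta$ of
$$h\left(U+\frac{(\Gamma_{jk}-t)\xi_k}M\right)\ \ge\ h(U)+c\alpha\min\left\{1,\frac{(\Gamma_{jk}-t)^2}{M^2}\right\}.$$
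The inequality is Lemma 13(c), and the left side equals $h(U)$ at $t=\Gamma_{jk}$. Consequently,
$$|\widehat\Gamma_{jk}-\Gamma_{jk}|\le CM^{3/2}\alpha^{-1/2}\zeta^{1/4}.$$

**Parents of a source.** If $j$ is a source outside $A$, the identity $\Gamma(I-B)=I$ gives $\beta_{jk}=\Gamma_{jk}-\sum_{l\in A}\Gamma_{jl}\beta_{lk}$ for $k\in A$. Each node has at most $\Lambda/b$ children. The statistic in Step 2 therefore differs from $\beta_{jk}$ by at most
$$C\Lambda M^{3/2}\alpha^{-1/2}\zeta^{1/4}+\frac{\Lambda^2M^2}{b}\sqrt{\zeta/\alpha}\ <\ \frac b2.$$
Thus $P_j=\mathrm{Pa}(j)$ for every source $j$.

**The selected node is a source.** Let $j$ be a non-source that was not skipped, and let $i$ be the source given by Assumption 6. Since $\eta\le\Delta/10$, some grid point $s$ satisfies $s^2/\sigma_i^2\in[1+\Delta/4,1+\Delta/2]$. Lemma 13(b) and (12) give
$$\widehat h\big((e_i-\widehat\beta_i)/s\big)\le\alpha-\kappa\Delta/5+3M\sqrt\zeta\le\alpha.$$
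For any vector $w$ supported in $A$, the variable $(e_j-w)^\top Y$ is $\xi_{j|A}$ plus a linear form in $\xi_A$. Lemma 13 and $\mathcal E$ therefore give
$$\widehat h\big((e_j-\widehat\beta_j)/s\big)\ge h(\xi_{j|A}/s)-\eta\ge\frac{\alpha+\Delta}{1+\Delta/2}-\eta>\alpha.$$
Hence $s_i\le s<s_j$. The algorithm selects a source with its correct parents, which completes the induction.

**Cost.** In Step 1, each summand is $1-e^{-g_i(t)^2}$ with $g_i$ affine. Evaluate the objective at $\pm M$ and at every $t\in[-M,M]$ where a nonconstant $g_i$ takes a value in $\eta\mathbb Z\cap[-2/\eta,2/\eta]$. Between consecutive points, each summand varies by at most $\eta$. There are $O(N/\eta^2)=O(n^2)$ points. Lemma 15 bounds the number of weight halvings, and (5) is a convex quadratic program. The grid in Step 3 has $O(M\sqrt n)$ points, and the sample size bound implies $M,\Lambda\le n$. ∎

## Appendix E. Proof for Proposition 7

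(a) Let $j$ have a child $k\in A$. Choose a sink $i$ of $A$ that is $k$ or a descendant of $k$. Then $\sigma_i\ge\sigma_k\ge\sigma_j$, so $\sigma_i^2\Theta_{jj}^A\ge1+b^2$.

For a non-source $j\notin A$, let $k$ be its last parent outside $A$ in a causal ordering. The edge $k\to j$ is the only directed path from $k$ to $j$, so $\Gamma_{jk}=\beta_{jk}$. Choose a source $i$ outside $A$ that is $k$ or an ancestor of $k$. Put $U=\xi_j/\sigma_i$ and $W=\beta_{jk}\xi_k/\sigma_i$. Then
$$h(U)\ge\alpha,\qquad h(W)\ge\alpha b^2,\qquad h(\xi_{j|A}/\sigma_i)\ge h(U+W).$$
By Lemma 13(c), $h(U+W)$ is at least $\alpha+c\alpha b^2$ if $h(U)\le1/5$, and at least $\alpha+1/10$ otherwise.

(b) Let $v_j=\mathrm{Var}(\epsilon_j)$ and $g_j(t)=\mathbb E[1-\exp\{-t(\epsilon_j-\epsilon_j^*)^2/(2v_j)\}]$. Since $\mathbb E(\epsilon_j-\epsilon_j^*)^4\le8Kv_j^2$, we have $t-Kt^2\le g_j(t)\le t$. The root of $g_j(t)=\alpha$ therefore exists and satisfies
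$$t_j=2c_\alpha^2v_j/\sigma_j^2\in[\alpha,\alpha(1+4K\alpha)].$$
It follows that $g_j(2t_j)-g_j(t_j)\ge t_j(1-4Kt_j)\ge\alpha/2$, which is Assumption 3. Moreover, $\sigma_i^2/\sigma_k^2\ge(v_i/v_k)/(1+\Delta/4)$ for all $i,k$. Hence $\sigma_i^2\Theta_{jj}^A\ge(1+2\Delta)/(1+\Delta/4)\ge1+\Delta$. ∎

## Appendix F. Useful Lemmas and their Proofs

**Lemma 13** *(a) For all random variables $U,W$ and real $s$,*
$$\min(1,s^2)h(U)\le h(sU)\le\max(1,s^2)h(U),\qquad h(U)\le\mathbb E\min(1,U^2)\le1.6\,h(U),$$
*and $|h(U+W)-h(U)|\le\mathbb E\min(1,|W|)$.*

*(b) Suppose that $h(Z)=\alpha$ and $h(\sqrt2Z)\ge\alpha+\kappa$. Then $h(\sqrt tZ)\le\alpha-\kappa(1-t)$ for $0\le t\le1$, and $h(\sqrt tZ)\ge\alpha+\kappa(t-1)$ for $1\le t\le2$.*

*(c) If $U,W$ are independent with nonnegative characteristic functions, then $h(U+W)\ge h(U)$. If also $h(U)\le1/5$, then $h(U+W)\ge h(U)+c\,h(W)$.*

**Proof** The function $t\mapsto h(\sqrt tU)$ is nondecreasing, concave and zero at zero. This gives (b) and the first chain in (a). The rest of (a) follows from the corresponding pointwise bounds on $1-e^{-u^2}$.

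For (c), let $g\sim N(0,2)$, and write $\psi$ for characteristic functions. Since $e^{-u^2}=\mathbb E\cos(gu)$,
$$h(U+W)-h(U)=\mathbb E\big[\psi_U(g)\{1-\psi_W(g)\}\big]\ge0.$$
For $|s|\le1$, we have $1-\cos(su)\le\min(2,u^2/2)\le2.1(1-e^{-u^2})$. So $\psi_U\ge1/2$ on $[-1,1]$ when $h(U)\le1/5$. The difference above is then at least
$$c\int_0^1\{1-\psi_W(s)\}\,ds=c\,\mathbb E\left(1-\frac{\sin W}W\right)\ge c\,h(W).\qquad∎$$

**Lemma 14** *Let $\mathcal E$ be the event that, for all $(2q+2)$-sparse $u$ and $v$,*
$$|\widehat h(u)-h(u^\top Y)|\le\eta,\qquad |\widehat{\mathrm{dep}}(u,v)-\mathrm{dep}(u^\top Y,v^\top Y)|\le\eta.$$
*Then $\Pr(\mathcal E)\ge1-\delta$.*

**Proof** We use two standard facts.

- A family of sets with $k$ real parameters, defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $r$, has VC dimension at most $2k\log_2(8ers)$ (Goldberg and Jerrum, 1995).
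- Over a class of VC dimension $k$, the empirical probabilities from $N$ samples are uniformly within $C\sqrt{(k+t)/N}$ of the true ones, with probability at least $1-e^{-t}$ (Vershynin, 2018, Theorem 8.3.23, combined with the bounded differences inequality).

Fix the supports of $u$ and $v$. Each event counted in $\widehat{\mathrm{dep}}$ is defined by four inequalities of degree at most five with $O(q)$ parameters. These events therefore form classes of VC dimension $O(q)$. Apply the second fact, and take a union bound over the at most $\exp\{Cq\log(ep/q)\}$ pairs of supports. This gives the bound for $\widehat{\mathrm{dep}}$. The bound for $\widehat h$ follows because $1-e^{-z^2}$ is an average of indicators $1\{z^2>s\}$. ∎

**Lemma 15** *Let $x_1,\dots,x_N$ be arbitrary fixed vectors of dimension at most $q$. Let $y_i=x_i^\top\beta+\varepsilon_i$, where the $\varepsilon_i$ are independent and symmetric with $\Pr(|\varepsilon_i|\le1)\ge1/2$. Suppose that $\mu\|\beta\|_2^2\le1$. Then, with probability at least $1-\delta/p$, the error $v$ of (5) satisfies*
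$$\sum_i\min\{1,(x_i^\top v)^2\}\le CqD.$$
*Weight $i$ is halved at most $\log_4\{1+4\|x_i\|_2^2/(\lambda\mu)\}$ times.*

**Proof** Halving a weight decreases $J$. It thus divides that row's leverage by at most four and does not decrease any other leverage. So every row with $w_i<1$ has leverage above $\lambda/4$. A leverage is at most $w_i^2\|x_i\|_2^2/\mu$, which bounds the number of halvings. The leverages sum to at most $q$, so at most $4q/\lambda$ rows have $w_i<1$.

The final weights do not depend on the noise. Put $z_i=w_ix_i$ and $\|v\|_J^2=v^\top Jv$. We claim that, with probability at least $1-\delta/p$,
$$\mu I+\sum_i1\{|\varepsilon_i|\le1\}z_iz_i^\top\succeq\frac J4,\qquad \Big\|J^{-1/2}\sum_iz_i\chi(\varepsilon_i)\Big\|_2\le C\sqrt D. \tag{13}$$

For the first bound, use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite matrices of dimension at most $q$ and norm at most $\lambda$. If the mean of the sum is at least $I/2$, then the sum is at least $I/4$ except with probability $qe^{-1/(16\lambda)}$. Apply this after conjugating by $J^{-1/2}$, with the deterministic term split into pieces of norm at most $\lambda$.

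For the second bound, every unit projection of the vector is sub-Gaussian with variance proxy four, by Hoeffding's inequality. A union bound over a $1/2$-net of the sphere of size at most $5^q$ completes the proof of (13).

Taking the inner product of the first-order condition for (5) with $v$ gives
$$\sum_iz_i^\top v\,\{\chi(\varepsilon_i)-\chi(\varepsilon_i-x_i^\top v)\}+\mu\|v\|_2^2=v^\top\Big(\sum_iz_i\chi(\varepsilon_i)-\mu\beta\Big)\le C\sqrt D\,\|v\|_J.$$
Every summand on the left is nonnegative. When $|\varepsilon_i|\le1$, the $i$-th summand is at least
$$|z_i^\top v|\min(1,|z_i^\top v|)\ge\frac{(z_i^\top v)^2}{\max(1,\sqrt\lambda\,\|v\|_J)}.$$
By (13), $\min(\|v\|_J,\lambda^{-1/2})\le C\sqrt D$, where $C$ does not depend on $c_1$. For small $c_1$, this forces $\|v\|_J\le C\sqrt D$. The rows with $w_i=1$ contribute at most $\|v\|_J^2$ to the sum in the lemma. The other rows contribute at most $4q/\lambda$. ∎
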